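# Sharp Breakdown Thresholds for a Robust Wald-type Test of the Equality of Two Log-Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wald-type test for two log-normal means based on minimum density power divergence estimators has bounded influence for every tuning parameter $\beta>0$. We ask whether it resists every small observation that the classical Wald test resists, and show that it does not. In a sample of size $n$, one observation takes over the estimator once it falls below an explicit threshold of order $n^{-1-1/\beta}(\log n)^{-1/2}$. The test then has asymptotic power zero, and below a second polynomial threshold it has asymptotic level one. The classical test is asymptotically unaffected in both cases. We also determine how much is gained by choosing another root of the estimating equations. As the log-variance $\sigma^2$ grows, the least contamination that can remove all roots is asymptotic to
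$$\frac{\beta}{(1+\beta)^{3/2}\,\sigma^{2}}\exp\Big\{-1-\frac{\beta\sigma^2}{2(1+\beta)}\Big\}.$$
Below this level we obtain the limiting maximum bias of the best root.

## 1 Introduction

Costs, concentrations and rainfall amounts are routinely modeled as log-normal. Such data can be corrupted from either side. A value may be much too large, or it may be much too small, as when a zero is recorded as a tiny positive number.

To compare two log-normal means, Basu et al. (2018) proposed a Wald-type test built on the minimum density power divergence (MDPD) estimator of Basu et al. (1998). They proved that its second order partial influence functions are bounded. In their simulations it was much more stable under contamination than the classical Wald test.

Global robustness has been studied in other settings. For the normal model, Basu et al. (1998) obtained the breakdown point $\beta/(1+\beta)^{3/2}$. Roy et al. (2023) and Jana et al. (2025) gave lower bounds such as $\beta/(1+\beta)$ for general models, and Roy et al. (2026) treated a wider class of divergences. The first two papers assume uniformly bounded $L^{1+\beta}$ norms, which excludes log-normal mass moving towards zero. Breakdown of tests was studied by He et al. (1990) and, with explicit bounds for monotone M-estimators, by Ke and Avella Medina (2026).

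The work closest to ours concerns the *logarithmic* density power divergence. Jones et al. (2001) noticed that observations near zero give it a spurious global minimum in the exponential model. Kuchibhotla et al. (2019) extended this observation, and the factor $n^{1+1/\beta}$ already appears in one of their bounds. Both papers regard the ordinary MDPD estimator as the safer one in this respect, and the second proposes root selection as a remedy.

In this paper we ask how small one observation must be to decide the outcome of the log-normal MDPD test, and how much protection any choice of root can give. Both questions have sharp asymptotic answers. They show that the robust test can fail on data on which the classical test remains valid.

Let $F_\theta$ and $f_\theta$ be the distribution and density of $X$ when $\log X\sim\mathcal N(\mu,v)$, where $\theta=(\mu,v)\in\Theta=\mathbb R\times(0,\infty)$. The mean is $M(\theta)=e^{\mu+v/2}$. We fix $\beta>0$ and write
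$$b=\frac{\beta}{1+\beta}.$$
The MDPD objective function at a distribution $G$ is
$$H_G(\theta)=I(\theta)-\frac1b\int f_\theta^\beta\,dG,\qquad I(\theta)=\int f_\theta^{1+\beta}dx=\frac{e^{-\beta(\mu-bv/2)}}{\sqrt{1+\beta}\,(2\pi v)^{\beta/2}}.\tag{1}$$
As in Basu et al. (2018), the MDPD estimator is a global minimizer of (1) at the empirical distribution. The true parameter is $\theta_0=(\mu_0,s)$, and $C$ denotes a positive constant that may change from line to line.

Section 2 gives the threshold for the estimator, and Section 3 its consequences for the test. Section 4 treats arbitrary roots. A remedy is described in Section 5, two examples are given in Section 6, and Section 7 concludes.

## 2 The minimum density power divergence estimator: effect of one observation

Put $y=\log x$ and $t=(\mu-y)/v$, so that $f_\theta(x)=x^{-1}(2\pi v)^{-1/2}e^{-vt^2/2}$. Completing squares gives
$$k=k_\theta(x):=\frac{f_\theta^\beta(x)}{I(\theta)}=\sqrt{1+\beta}\,\exp\Big\{\frac v2\big[b-\beta(t-1)^2\big]\Big\}\tag{2}$$
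and
$$\lambda=\lambda_\theta(x):=\frac{I(\theta)}{xf_\theta^{1+\beta}(x)}=\sqrt{\frac{2\pi v}{1+\beta}}\,\exp\Big\{\frac{(1+\beta)v(t-b)^2}{2}\Big\}.\tag{3}$$
The function $k$ is the weight of an observation relative to the average weight under $F_\theta$. In the normal model it never exceeds $\sqrt{1+\beta}$. Here its maximum, attained at the mode $e^{\mu-v}$, is $\sqrt{1+\beta}\,e^{bv/2}$. Thus a fit with large variance can give any weight to a single point.

We first find the best fit to a point of mass $\varepsilon$. Define
$$\Psi_\varepsilon(\theta;x)=\frac\varepsilon b f_\theta^\beta(x)-I(\theta)$$
and, for $\varepsilon<(1+\beta)^{-1/2}$,
$$v_\varepsilon=\frac2{b^2}\log\frac1{\varepsilon\sqrt{1+\beta}},\qquad \lambda_\varepsilon=\sqrt{\frac{2\pi v_\varepsilon}{1+\beta}},\qquad \Gamma_\varepsilon=\frac{\varepsilon^{1+\beta}}{\beta\lambda_\varepsilon^{\beta}},\qquad \theta_{\varepsilon,x}=(\log x+bv_\varepsilon,\;v_\varepsilon).$$

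**Lemma 1.** *We have $\Psi_\varepsilon(\theta_{\varepsilon,x};x)=x^{-\beta}\Gamma_\varepsilon$. Moreover, as $\varepsilon\to0$, uniformly in $x>0$:*

*i) for fixed $c>0$, the inequality $\Psi_\varepsilon(\theta;x)\ge cx^{-\beta}\Gamma_\varepsilon$ implies $\theta=\theta_{\varepsilon,x}+O(\sqrt{v_\varepsilon})$;*

*ii) $\sup_\theta\Psi_\varepsilon(\theta;x)=(1+o(1))\,x^{-\beta}\Gamma_\varepsilon$.*

*Proof.* The definitions of $k$ and $\lambda$ give $I=(x\lambda)^{-\beta}k^{-1-\beta}$. With $r=1/(\varepsilon k)$,
$$\Psi_\varepsilon(\theta;x)=x^{-\beta}\Gamma_\varepsilon\,(\lambda_\varepsilon/\lambda)^\beta h(r),\qquad h(r)=(1+\beta)r^\beta-\beta r^{1+\beta}\le h(1)=1.\tag{4}$$
At $\theta_{\varepsilon,x}$ we have $t=b$ and $\lambda=\lambda_\varepsilon$. Since $b-\beta(1-b)^2=b^2$, we also have $r=1$. This proves the first statement.

Under the hypothesis of i), (4) gives $\lambda\le C\lambda_\varepsilon$ and $h(r)>0$. The latter implies $b/\varepsilon<k\le\sqrt{1+\beta}\,e^{bv/2}$, so $v\ge v_\varepsilon/C$. By (3),
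$$v\asymp v_\varepsilon,\qquad \lambda\asymp\lambda_\varepsilon,\qquad v(t-b)^2\le C.$$
Hence $h(r)\ge1/C$, and $\log r$ is bounded. But (2) now gives $-\log r=b^2(v-v_\varepsilon)/2+O(\sqrt{v_\varepsilon})$. Therefore $v=v_\varepsilon+O(\sqrt{v_\varepsilon})$, and i) follows from $\mu=\log x+tv$.

Taking $c=1$, we see that the supremum may be restricted to points with $\lambda\ge(1-o(1))\lambda_\varepsilon$. Then (4) gives ii). ∎

Let $X_1,X_2,\dots$ be independent with distribution $F_{\theta_0}$.

**Lemma 2.** *For every $\gamma>0$ there is a compact neighborhood $\Theta_\gamma\subset\Theta$ of $\theta_0$ such that, almost surely, for all large $n$,*
$$\frac1{bn}\sum_{i<n}f_\theta^\beta(X_i)\le\gamma\{1+I(\theta)\}\qquad\text{for all }\theta\notin\Theta_\gamma.$$

*Proof.* For $v\le v_0\le1$, (2) gives $k\le C\exp\{-\beta(y-\mu+v)^2/(2v_0)\}$. Uniformly in $\theta$, this majorant has bounded total variation in $y$ and expectation $O(\sqrt{v_0})$. By the Glivenko–Cantelli theorem, the left side is eventually at most $\gamma I(\theta)$ throughout $v\le v_0$, provided $v_0$ is small.

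For $v\ge v_0$ we use $f_\theta^\beta=I^b(x\lambda)^{-b}$ and $I^b\le1+I$. The functions
$$g_N(x)=\sup\{(x\lambda_\theta(x))^{-b}:v\ge v_0,\ |\mu|+v>N\}$$
decrease to zero as $N\to\infty$ and are dominated by the integrable function $Cx^{-b}$. Choose $N$ with $Eg_N(X_1)<b\gamma$ and apply the strong law of large numbers. ∎

Let $\widehat\theta_n(x)=(\widehat\mu_n(x),\widehat v_n(x))$ be any MDPD estimator based on $X_1,\dots,X_{n-1},x$, and let $\widetilde\theta_n$ be the estimator with $x$ deleted. Set
$$x_n=\frac{b\,(1+\beta)^{1/(2b)}\sqrt s\;e^{\mu_0-bs/2}}{n^{1+1/\beta}\sqrt{2\log n}}.\tag{5}$$

**Theorem 1.** *Fix $\delta\in(0,1)$. Almost surely, the estimators below exist for all large $n$, $\widetilde\theta_n\to\theta_0$, and:*

*i) uniformly in $x\ge(1+\delta)x_n$, we have $\widehat\theta_n(x)=\widetilde\theta_n+O(1/n)$;*

*ii) uniformly in $0<x\le(1-\delta)x_n$,*
$$\widehat\mu_n(x)=\log x+\frac2b\log n+O(\sqrt{\log n}),\qquad \widehat v_n(x)=\frac2{b^2}\log n+O(\sqrt{\log n}).$$

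*Proof.* The function $H_{F_{\theta_0}}$ has the unique minimizer $\theta_0$, where its Hessian is positive definite and its value is $-A$, with $A=I(\theta_0)/\beta$. Substitution in (5) shows that $x_n^{-\beta}\Gamma_{1/n}\to A$.

Let $H_n$ be the objective function of the contaminated sample, and take $\gamma<\min(1,A)/2$. On $\Theta_\gamma\times(0,\infty)$, the function $f_\theta^\beta(x)$ and its $\theta$-derivatives of each order are bounded. Hence $H_n\to H_{F_{\theta_0}}$, together with two derivatives, uniformly in $\theta\in\Theta_\gamma$ and $x>0$. Outside $\Theta_\gamma$, Lemma 2 gives
$$-H_n(\theta)\le\gamma+(1-\gamma)\Psi_{\varepsilon'}(\theta;x),\qquad \varepsilon'=\frac1{(1-\gamma)n}.\tag{6}$$

In case i), Lemma 1 bounds the right side by $\gamma+(1-\gamma)^{-\beta}(1+\delta)^{-\beta}A+o(1)$. For small $\gamma$ this stays below $A$ by a fixed amount. So minimizers exist, lie in $\Theta_\gamma$, and converge to $\theta_0$ uniformly in $x$. The same argument applies when $x$ is deleted. Near $\theta_0$ the two objective functions are uniformly strongly convex and their gradients differ by $O(1/n)$. This proves i).

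In case ii), consider the set $\{\theta:-H_n(\theta)\ge x^{-\beta}\Gamma_{1/n}\}$, which is closed in $\Theta$ and contains $\theta_{1/n,x}$. It eventually misses $\Theta_\gamma$, because $x^{-\beta}\Gamma_{1/n}\ge(1-\delta)^{-\beta}A+o(1)$. By (6), its points satisfy $\Psi_{\varepsilon'}\ge\frac12x^{-\beta}\Gamma_{1/n}$. Now $\Gamma_{\varepsilon'}\asymp\Gamma_{1/n}$ and $v_{\varepsilon'}=v_{1/n}+O(1)$. Lemma 1 therefore places the set within $O(\sqrt{\log n})$ of $\theta_{1/n,x}$. In particular it is compact, so minimizers exist and satisfy ii). ∎

**Remark 1.** Letting $x\to0$ shows that the finite-sample breakdown point is $1/n$ for large $n$. Just below the threshold, however, the error has the opposite sign. One tiny observation *raises* the estimated median $e^{\widehat\mu}$ to $n^{1+1/\beta+o(1)}$.

## 3 Wald-type test statistics: effect of one observation

For independent samples of sizes $n_1$ and $n_2$, put $\widehat M_j=M(\widehat\theta_j)$. The statistic of Basu et al. (2018), with their limiting proportion $w$ evaluated at $n_1/(n_1+n_2)$, is
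$$W^\beta=\frac{(\widehat M_1-\widehat M_2)^2}{\widehat M_1^2\,\omega_\beta(\widehat v_1)/n_1+\widehat M_2^2\,\omega_\beta(\widehat v_2)/n_2}.\tag{7}$$
Here $\omega_\beta(v)=\mathbf c^TJ^{-1}KJ^{-1}\mathbf c$, where $\mathbf c=(1,\tfrac12)^T$,
$$U=\big(-t,\ \tfrac12(t^2-1/v)\big)^T,\qquad J=\int UU^Tf_\theta^\beta\,dF_\theta,\qquad K=\operatorname{Var}_\theta(Uf_\theta^\beta).$$
The test rejects equality of the means when $W^\beta>\chi^2_{1,\alpha}$. The classical Wald statistic $W^0$ uses maximum likelihood estimators.

**Lemma 3.** *Let $\rho=\beta b/(1+2\beta)$. Then $\log\omega_\beta(v)=\rho v+O(\log v)$ as $v\to\infty$.*

*Proof.* By (2), $k\,dF_\theta$ is a probability measure under which $t\sim\mathcal N\big(b,\frac1{(1+\beta)v}\big)$. The measure $k^2dF_\theta$ has mass $(1+\beta)(1+2\beta)^{-1/2}e^{\rho v}$, and after normalization it gives $t\sim\mathcal N\big(\frac{2\beta}{1+2\beta},\frac1{(1+2\beta)v}\big)$. Thus $\ell=\mathbf c^T(J/I)^{-1}U$ is a nonzero polynomial in $t$ with coefficients rational in $v$. Consequently
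$$\omega_\beta(v)=\int\ell^2k^2dF_\theta-\Big(\int\ell k\,dF_\theta\Big)^2=\phi_1(v)e^{\rho v}-\phi_2(v),$$
where $\phi_1,\phi_2$ are rational and $\phi_1>0$. ∎

Define the two exponents
$$\kappa_1=1+\frac1\beta,\qquad \kappa_2=\kappa_1^2+2\kappa_1+\frac1{2+4\beta}.$$

**Theorem 2.** *Take samples from any two fixed log-normal populations, with equal or unequal means. Let $n_1=n\to\infty$ and let $n_2/n$ tend to a limit in $(0,\infty)$. Replace the last observation of the first sample by $n^{-\kappa}$, where $\kappa>0$. Let $\widetilde W^\beta$ be the statistic with that observation deleted. Then, in probability:*

*i) if $\kappa<\kappa_1$, then $\sqrt{W^\beta}-\sqrt{\widetilde W^\beta}\to0$;*

*ii) if $\kappa_1<\kappa<\kappa_2$, then $W^\beta\to0$;*

*iii) if $\kappa>\kappa_2$, then $W^\beta\to\infty$.*

*For the classical statistic $W^0$, conclusion i) holds for every $\kappa$.*

*Proof.* The quantity $\sqrt{W^\beta/n}$ is a locally Lipschitz function of $(\widehat\theta_1,\widehat\theta_2,n_1/n,n_2/n)$. If $\kappa<\kappa_1$, Theorem 1 shows that the deletion changes these arguments by $O_p(1/n)$. For $\beta=0$ and any $\kappa$, it changes the mean and variance of the logarithms by $O_p((\log n)^2/n)$. Both changes are $o_p(n^{-1/2})$. This proves i) and the last statement.

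If $\kappa>\kappa_1$, Theorem 1 and Lemma 3 give
$$\widehat M_1=n^{\kappa_1^2+2\kappa_1-\kappa+o_p(1)},\qquad \frac{\omega_\beta(\widehat v_1)}n=n^{2\rho/b^2-1+o_p(1)}=n^{1/(1+2\beta)+o_p(1)}.$$
The first term in the denominator of (7) is therefore $D=n^{2(\kappa_2-\kappa)+o_p(1)}$. The estimator $\widehat\theta_2$ is consistent. If $\kappa<\kappa_2$, then
$$W^\beta\le\frac{2n}{\omega_\beta(\widehat v_1)}+\frac{2\widehat M_2^2}{D}\to0.$$
If $\kappa>\kappa_2$, then $\widehat M_1\to0$. The numerator of (7) has a positive limit and the denominator tends to zero. ∎

In case ii) the power tends to zero against every fixed alternative. As in the effect described by Hauck and Donner (1977), the estimated standard error outgrows the estimated difference. In case iii) the level tends to one. On the same data the classical test keeps its $\chi_1^2$ null limit and its consistency.

## 4 Robustness of the best root

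The preceding theorems concern the global minimizer. An algorithm might avoid the spurious minimum by returning another *root*, that is, another solution of $\nabla H_G=0$. To cover all such algorithms, we let the root be chosen with knowledge of the truth.

**Definition 1.** The maximum bias of the best root is
$$B(\varepsilon,s)=\sup_{Q}\ \inf\Big\{\Big|\log\frac{M(\theta)}{M(\theta_0)}\Big|:\nabla H_G(\theta)=0\Big\},\qquad G=(1-\varepsilon)F_{\theta_0}+\varepsilon Q,$$
where $Q$ ranges over all distributions on $(0,\infty)$ and $\inf\emptyset=\infty$.

By scale equivariance we may take $\mu_0=0$. Throughout this section $\eta>0$ is fixed, $s\to\infty$, and
$$\varepsilon=\eta\,\frac{\beta}{(1+\beta)^{3/2}}\,\frac{e^{-bs/2}}{s}.\tag{8}$$
Constants do not depend on $s$. We use the coordinates
$$u=\frac b2(v-s),\qquad p=u-\mu,$$
and write $S=(v+\beta s)/(1+\beta)$. Then
$$S=s+\frac{2u}\beta,\qquad v=S+2u,\qquad v-\mu=S+u+p,\qquad \log\frac{M(\theta)}{M(\theta_0)}=\Big(2+\frac1\beta\Big)u-p.\tag{9}$$
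A Gaussian integral gives
$$K_0:=\int k\,dF_{\theta_0}=\sqrt{\frac vS}\exp\Big\{\frac b2\Big[v-\frac{(v-\mu)^2}S\Big]\Big\}=\sqrt{\frac vS}\exp\Big\{-bp-\frac{b(u+p)^2}{2S}\Big\}.\tag{10}$$
By (2) and (8), $\varepsilon\int k\,dQ=b\eta qe^u/s$, where
$$q=\int e^{-\beta z^2/2}\,dQ\in[0,1],\qquad z=\frac{y-\mu+v}{\sqrt v}.$$
Hence $L=H_G/I(\theta_0)$ is given by
$$L=(s/v)^{\beta/2}e^{\beta p}\Big\{1-\frac{(1-\varepsilon)K_0}b-\frac{\eta qe^u}s\Big\}.\tag{11}$$

**Lemma 4.** *Uniformly in $Q$ and in $(p,u)$ in any bounded set,*
$$\frac{\partial L}{\partial p}=\beta\big(e^{\beta p}-e^{\beta bp}\big)+o(1),\qquad s\,\frac{\partial L}{\partial u}=u-\eta qe^u+O(|p|)+o(1).\tag{12}$$

*Proof.* By (9) and (10), $(s/v)^{\beta/2}e^{\beta p}(1-K_0/b)$ is a smooth function of $(p,u,1/s)$ near $1/s=0$. Its Taylor expansion, which may be differentiated in $p$ and $u$, is
$$e^{\beta p}-b^{-1}e^{\beta bp}+\Lambda(p,u)/s+O(s^{-2})$$
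with $\Lambda$ smooth. At $p=0$ the function equals
$$\Big(1-\frac{(1+\beta)u}s\Big)\Big(-\frac1\beta-\frac{u/b-u^2/2}s\Big)+O(s^{-2}),$$
so $\Lambda(0,u)=u^2/2$. The term $\varepsilon K_0$ and its gradient are exponentially small. Finally, $\partial z/\partial\mu=-v^{-1/2}$ and $\partial z/\partial v=v^{-1/2}-z/(2v)$, so $\nabla q=O(s^{-1/2})$ uniformly in $Q$. Differentiating (11) gives (12). ∎

This lemma is local, and we must also exclude distant roots. We do so with a contamination that is concentrated near the mode, relative to the spread $\sqrt s$ of the logarithms, but has long tails. Let $Q_s$ be the distribution of $e^{-s+Z}$, where $Z$ has the Laplace density $\frac a2e^{-a|\cdot|}$ with $a=s^{-1/4}$.

**Lemma 5.** *For $Q=Q_s$ and large $s$, every root satisfies $|p|+|u|\le C$ and $q\ge1-Cs^{-1/4}$.*

*Proof.* Differentiating (1) shows that a root satisfies $\int tk\,dG=b$ and $\int(t^2-1/v)k\,dG=b(b-1/v)$. Hence
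$$\int\chi(t)k\,dG=0,\qquad \chi(t)=t(t-b)+\frac{t-1}v.$$
Put $P=(1-\varepsilon)K_0$ and $R=\varepsilon\int k\,dQ_s$. Let $\tau,d$ be the means of $t,\chi(t)$ under the normalized measure $k\,dF_{\theta_0}$. Let $\tau',d'$ be their means under the normalized measure $k\,dQ_s$. The equations become
$$P\tau+R\tau'=b,\qquad Pd+Rd'=0.\tag{13}$$

Under the first measure $t$ is normal with variance $(1-b)s/(vS)$, and
$$\tau=1-(1-b)\frac{v-\mu}S=b-(1-b)\frac{u+p}S,\qquad d=(\tau-b)\Big(\tau+\frac1v\Big)-\frac{2(1-b)u}{\beta vS}.\tag{14}$$
In terms of $\tau$, (10) reads
$$K_0=\sqrt{v/S}\,\exp\Big\{\frac b2\big[v-(1+\beta)^2S(1-\tau)^2\big]\Big\}.\tag{15}$$
For the second measure, $\partial_y\log k=\beta(t-1)$, and the Laplace density has logarithmic derivative $\pm a$. Integration by parts gives $|\tau'-1|\le a/\beta$ for every $\theta$.

*Step 1: $v\ge1$.* If $v<1$, then $R\le C\varepsilon$. Also $P|\tau|\le Cs^{-1/2}$, by (15) and $S\ge bs$. This contradicts the first equation in (13).

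*Step 2: $K_0\asymp1$.* Since $v\ge1$, Jensen's inequality gives $d'\ge\chi(\tau')\ge(1-b)/2$ for large $s$. By (13), $\chi(\tau)\le d<0$. It follows that $-2<\tau<1$, $|d|\le C$, and
$$R\le CP|d|.\tag{16}$$
The first equation in (13) now gives $P\ge1/C$. If $(1-\tau)^2\ge1-b$, then (15) would give $K_0\le\sqrt{1+\beta}\,e^{-b\beta s/2}$, which is impossible for large $s$. So $\tau>1-\sqrt{1-b}>0$, and (13) gives $P\le C$.

*Step 3: $u\ge-C$.* If $u\le0$, then $d<0$ and (14) imply $\tau<b$. By (15), $K_0\le e^{b(v-S)/2}=e^{bu}$. Step 2 gives the claim.

*Step 4: $u\le C$.* We now have $v,S\ge s-C$ and $v/S\asymp1$. Step 2 and (10) give
$$(v-\mu)^2=S\{S+2u+O(1)\}.$$
Since $\tau<1$, we have $v-\mu>0$. Therefore
$$|u+p|=|v-\mu-S|\le C(1+|u|).\tag{17}$$
By (14), $|d|\le C(1+|u|)/s$. As $R=b\eta qe^u/s$, (16) yields
$$qe^u\le C(1+|u|).\tag{18}$$

Next put $\Delta=v-\mu-s$, which is $O(1+|u|)$ by (9) and (17). Shifting the Laplace density and using Jensen's inequality,
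$$q=Ee^{-\beta(Z+\Delta)^2/(2v)}\ge\exp\Big\{-a|\Delta|-\frac{\beta}{a^2v}\Big\}\ge\exp\{-Cs^{-1/4}(1+|u|)\}.\tag{19}$$
For $u\ge0$ and large $s$, (18) and (19) give $e^{u/2}\le C(1+u)$. So $u$ is bounded. The remaining assertions follow from (17) and (19). ∎

For $0\le\eta<1/e$, let $u_\eta\in[0,1)$ be the solution of $ue^{-u}=\eta$.

**Theorem 3.** *Let $\varepsilon$ be given by (8).*

*i) If $\eta<1/e$, then for large $s$ the function $H_G$ has a local minimizer for every $Q$, and*
$$\lim_{s\to\infty}B(\varepsilon,s)=\Big(2+\frac1\beta\Big)u_\eta.$$

*ii) If $\eta>1/e$, then for large $s$ and $Q=Q_s$ the estimating equations have no solution in $\Theta$.*

*Consequently, as $s\to\infty$,*
$$\inf\{\varepsilon:B(\varepsilon,s)=\infty\}\sim\frac{\beta}{(1+\beta)^{3/2}}\,\frac{e^{-1-bs/2}}{s}.$$

*Proof.* Take $Q=Q_s$. By Lemmas 4 and 5, all roots satisfy
$$p=o(1),\qquad ue^{-u}=\eta+o(1).\tag{20}$$
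Since $ue^{-u}\le1/e$, this proves ii). If $\eta<1/e$, it gives $u\ge u_\eta-o(1)$, and (9) yields $\liminf B\ge(2+1/\beta)u_\eta$.

Now let $\eta<1/e$ and let $Q$ be arbitrary. Fix $0<\delta<1-u_\eta$ and consider the rectangle
$$|p|\le\delta',\qquad-\delta\le u\le u_\eta+\delta.$$
Uniformly in $q\in[0,1]$, the expression $u-\eta qe^u$ is negative at $u=-\delta$ and positive at $u=u_\eta+\delta$. Also, $e^{\beta p}-e^{\beta bp}$ has the sign of $p$. Choose $\delta'\le\delta$ small and then $s$ large. By (12), the outward derivative of $L$ is positive on all four sides. The minimum over the rectangle is thus attained in its interior, and it is a root. Using (9) and letting $\delta\to0$ proves i).

The last statement follows because contamination neighborhoods increase with $\varepsilon$. ∎

**Remark 2.** Unbounded support is not needed for breakdown. In case ii), fix $s$ and condition $Q_s$ on $[1/N,N]$. As $N\to\infty$, the gradients converge uniformly on compact sets to a gradient without zeros. So all roots leave every compact subset of $\Theta$. The same holds almost surely for the sample roots when the data come from $(1-\varepsilon)F_{\theta_0}+\varepsilon Q_s$.

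The same constant governs the effect of a single observation placed at the mode of the population.

**Theorem 4.** *Define $s=s_n$ by (8) with $\varepsilon=1/n$. Let $X_1,\dots,X_{n-1}$ be a sample from $F_{\theta_0}$, and let $X_n=e^{\mu_0-s}$. Fix $N,\delta>0$. With probability tending to one:*

*i) if $\eta<1/e$, every sample root with $\|\theta-\theta_0\|\le N$ satisfies $\log\{M(\theta)/M(\theta_0)\}\ge(2+1/\beta)u_\eta-\delta$;*

*ii) if $\eta>1/e$, there is no sample root with $\|\theta-\theta_0\|\le N$.*

*If $X_n$ is deleted, then with probability tending to one there is a local minimizer within $\delta$ of $\theta_0$.*

*Proof.* Take $\mu_0=0$. The normalized objective function is (11), with $Q$ the point mass at $e^{-s}$ and with $K_0$ replaced by $\widehat K=(n-1)^{-1}\sum_{i<n}k_\theta(X_i)$.

On any disc of fixed radius around $\theta_0$ we have $q\to1$ and
$$\int k^2dF_{\theta_0}\le(1+\beta)\exp\Big\{bv-\frac{\beta(v-\mu)^2}{v+2\beta s}\Big\}\le Ce^{\rho s}.$$
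Under the normalized measure $k^2dF_{\theta_0}$, the variable $t$ is normal with bounded mean and variance. Each $\theta$-derivative of $k$ is $k$ times a polynomial in $t$ and $1/v$. Hence $\widehat K-K_0$ and its derivatives up to order three have mean square $O(e^{\rho s}/n)$, uniformly on the disc.

Since $n\asymp se^{bs/2}$ and $\rho<b/2$, this bound is exponentially small in $s$. By the Sobolev embedding $W^{3,2}\subset C^1$ on a planar disc, $\widehat K-K_0$ and its gradient are uniformly $o_p(1/s)$. So (12) and (20) hold with errors $o_p(1)$, which proves i) and ii). When $X_n$ is deleted, the rectangle argument applies with $\varepsilon=\eta=0$ in (11). ∎

In this setting $s\sim(2/b)\log n$, so the maximum likelihood estimator is consistent with or without $X_n$.

## 5 The logarithmic scale

A Box–Cox transformation with exponent $\zeta\ne0$ cannot remove these defects. Indeed, $X^\zeta$ is again log-normal, and an affine change of the sample space only multiplies (1) by a constant. The logarithm does remove them. This is essentially the known robustness of the normal MDPD estimator, and we record it for comparison.

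**Proposition 1.** *Fit the normal model to the logarithms by minimum density power divergence. Then conclusion i) of Theorem 1 holds uniformly in all $x>0$. Moreover, there are $\varepsilon_\beta,C_\beta>0$ such that, for all $\theta_0$, $Q$ and $\varepsilon\le\varepsilon_\beta$, a global minimizer at $(1-\varepsilon)F_{\theta_0}+\varepsilon Q$ exists and satisfies*
$$|\log\{M(\theta)/M(\theta_0)\}|\le C_\beta\,\varepsilon(\sqrt s+s).$$

*Proof.* By affine equivariance, take $\theta_0=(0,1)$. For normal densities $k\le\sqrt{1+\beta}$. Lemma 2 and its population version hold by the same argument, since on $v\ge v_0$ the functions $f_\theta^\beta$ are now uniformly bounded and vanish pointwise as $|\mu|+v\to\infty$. For small $\gamma$ and $\varepsilon$, the objective function outside $\Theta_\gamma$ is therefore at least
$$\big(1-\gamma-\varepsilon\sqrt{1+\beta}/b\big)I-\gamma\ge-\gamma.$$
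On $\Theta_\gamma$, contamination changes it and its first two derivatives by $O(\varepsilon)$. As in Theorem 1 i), the minimizer moves by $O(\varepsilon)$, with $\varepsilon=1/n$ in the sample case. Returning to $(\mu_0,s)$ multiplies the errors in $\mu$ and $v$ by $\sqrt s$ and $s$. ∎

Thus the Wald-type test built from these estimators and their own asymptotic variances satisfies conclusion i) of Theorem 2 for every $\kappa$.

## 6 Numerical examples

Both examples use $\beta=1$. This is the pilot value of Warwick and Jones (2005), which Basu et al. (2018) mention for selecting the tuning parameter. The bounds come from direct evaluation and require no numerical optimization.

**Example 1 (A published contamination scheme).** Figure 4 of Basu et al. (2018) uses $G=0.95F_{(0,1)}+0.05F_{(-10,1)}$. At $\theta=(2,24)$ we have $I\approx3.14$ and $\int k\,dF_{(-10,1)}\approx31.4$, so $H_G<-6.6$. For $v\le7.5$, (2) gives $0.1k<0.93$. By the Cauchy–Schwarz inequality,
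$$H_G\ge0.07I-2\sqrt{I\cdot I(0,1)}\ge-I(0,1)/0.07>-5.2.$$
Any global minimizer therefore has $v>7.5$. The true value is $1$, and maximum likelihood gives $5.75$.

**Example 2 (Cloud data).** Among the 26 natural rainfall values in Basu et al. (2018), replace the smallest, $1.0$, by $0.001$. Lemma 1 gives $\inf H_n<-0.17$. The other 25 values have $m=\frac1{26}\sum X_i^{-1/2}<0.154$. For $0.01\le v\le8$, (2) and (3) give
$$H_n\ge-\frac{m^2}{\sqrt{\pi v}\,\big(1-\sqrt2\,e^{v/4}/13\big)}>-0.16.$$
No interval of length $1/2$ contains more than seven of the logarithms. So for $v<0.01$ we have $\sum_ik_\theta(X_i)<1.42(7+19e^{-3.125})<13$, and $H_n>0$. Any MDPD estimate therefore has $\widehat v>8$, while the maximum likelihood estimate moves from about $2.6$ to about $6.5$.

## 7 Conclusion

Bounded influence does not make the log-normal MDPD test at least as resistant as the classical Wald test. One observation below the threshold (5) controls the estimator, and it can force either decision while the classical test remains asymptotically valid. Selecting another root gives no protection that is uniform over the model, since an exponentially small contamination of a highly skewed population can remove every root.

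The thresholds are asymptotic, in the sample size in Sections 2 and 3 and in the log-variance in Section 4. For the values $\beta\in[0.1,0.2]$ favored by Basu et al. (2018), the threshold (5) is extremely small, which is consistent with their simulations. The practical risk is greater for the larger values of $\beta$ that are chosen to gain robustness. Applying the divergence to the logarithms avoids both defects.
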